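# BEYOND INDEPENDENT CONTAMINATION: ROBUST MULTICLASS CLASSIFICATION WITH ADAPTIVELY CORRUPTED LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the estimation of $K$-class conditional probabilities when an adversary inspects all $n$ training observations and then rewrites $k$ labels. For softmax models whose logit differences have dimension $V$, we prove a Hellinger oracle inequality with remainder of order

$$k+\Lambda\log_+(n/\Lambda),\qquad \Lambda=V+\min\{kV,\sqrt{kV\log K}\}.$$

The model may be misspecified, the logits may be unbounded, and the clean observations need not be identically distributed. A lower bound for linear logits matches this remainder up to logarithmic factors in $n$. With sufficiently many classes, the tolerable fraction of adaptive errors is therefore of order $1/V$, although a constant fraction of independent errors can be tolerated. Our estimator uses the value of $k$, and we show that this cannot be avoided. For the ρ-estimator, which does not use $k$, we obtain the remainder $k+V\log_+(Kn/V)$ and show that the term $V\log K$ is necessary. The upper bounds apply to softmax Transformers with unconstrained weights.

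## 1 INTRODUCTION

Softmax models are often fitted over very large label sets. When a label is a string of tokens, for example, $\log K$ grows linearly with its length. Training labels may also be wrong, and the errors need not be independent. Someone who poisons a dataset can read it before deciding which labels to change and what to write in their place. With many classes, one false label can then carry a great deal of information about the rest of the sample. A robustness guarantee should say how much harm such a label can do.

The ρ-estimators of Baraud et al. (2017) and Baraud & Birgé (2018) satisfy Hellinger oracle inequalities for independent observations. Baraud & Chen (2024) obtain the remainder $V\log_+(n/V)$ for VC-subgraph regression in one-parameter exponential families, which covers $K=2$. The closest work to ours is Anonymous (2026), whose Theorem 1 treats general $K$. It assumes that the logit class has sup-norm entropy at most $V\log(A/\eta)$ and that all its probabilities are at least $c_{\mathcal F}>0$. With probability at least $1-e^{-\xi}$, it gives

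$$\mathbf h^2(\mathbf Q^\star,Q_{\widehat f_\rho})\le C\Big[\inf_{f\in\mathcal F}\mathbf h^2(\mathbf Q^\star,Q_f)+V\log\frac{2A\sqrt n}{\sqrt{c_{\mathcal F}}}+\xi\Big].\tag{1}$$

Both hypotheses fail for unconstrained multinomial logistic regression. Since $c_{\mathcal F}\le1/K$, the remainder always contains $V\log K$. The contamination covered by (1) must also leave the observations independent.

For noiseless labels, the dependence on $K$ can sometimes be removed. Daniely & Shalev-Shwartz (2014) do so for linear classifiers by compression. Bagging gives related guarantees in adversarially robust learning (Montasser, 2026) and chain-of-thought learning (Altabaa et al., 2026). Such arguments use the exchangeability of training and test points, which an adaptive adversary (Bshouty et al., 2002) destroys. Blanc & Valiant (2025) reduce adaptive to oblivious adversaries, using a sample size polynomial in the original one and in the logarithm of the domain size. Adaptivity can obstruct distribution learning (Lechner et al., 2025). Even correctly labeled adaptive insertions can be harmful (Larsen et al., 2026), particularly in multiclass problems (Asilis et al., 2026). Hanneke et al. (2022) find an error of order $kV/n$ for binary classification when the adversary also knows the test point. Our adversary never sees a test point, and we determine the joint effect of $k$, $V$ and $K$.

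The paper makes three contributions.

- **An oracle inequality under adaptive corruption.** Under an assumption weaker than those of (1), Theorem 2 allows $k$ adaptive label changes and has remainder $k+\Lambda\log_+(An/\Lambda)$. The estimator fits all plausible relabelings of small subsamples and selects among the fits on the remaining data.
- **A lower bound for all estimators.** Theorem 5 shows that both $kV$ and $\sqrt{kV\log K}$ are needed in $\Lambda$, the latter up to a factor $\sqrt{\log_+V}$. Writing $\varepsilon=k/n$, the worst-case normalized minimax risk is, up to logarithmic factors in $n$ and truncation at one,
$$\varepsilon+\frac Vn+\min\Big\{\varepsilon V,\sqrt{\frac{\varepsilon V\log K}{n}}\Big\}.$$
- **The cost of an unknown corruption budget.** Theorem 1 strengthens (1) for the ρ-estimator itself. Theorem 6 shows that no estimator attains the rate above for all $k$ at once.

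Section 2 describes the model, and Section 3 gives the estimators and their guarantees. Section 4 applies them to Transformers. Section 5 states the lower bounds. All proofs are in the appendix.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $\log_+x=\max\{1,\log x\}$. The probability simplex is $\Delta_K$, its strictly positive part is $\Delta_K^\circ$, and its vertices are $e_y$. The symbol $\operatorname{Avg}$ denotes a uniform average. The letters $C$ and $c$, when used as constants, are positive, universal, and may change between occurrences.

## 2 STATISTICAL SETTING

Let $\mathcal X$ be a measurable space and $K\ge2$. The clean sample $\mathcal D_n$ consists of independent pairs $W_i=(X_i,Y_i)\in\mathcal X\times[K]$. The law of $X_i$ is $P_{X_i}$, and the law of $Y_i$ given $X_i=x$ is $Q_i^\star(x)=Q_i^\star(\cdot\mid x)$. All these laws are unknown and arbitrary. With $h^2(p,q)=\frac12\sum_y(\sqrt{p_y}-\sqrt{q_y})^2$, put

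$$\mathbf h_I^2(\mathbf Q,\mathbf Q')=\sum_{i\in I}\int h^2\big(Q_i(x),Q_i'(x)\big)\,dP_{X_i}(x),\qquad I\subseteq[n].$$

A single conditional law is identified with a constant tuple. We set $\mathbf h^2=\mathbf h^2_{[n]}\le n$ and $\bar h^2=\mathbf h^2/n$.

A *$k$-corruption* of $\mathcal D_n$ is any sample that differs from it in at most $k$ positions. It is a *label $k$-corruption* if the covariates are unchanged. The statistician observes only the corrupted sample. The positions and the new values may depend on all of $\mathcal D_n$ and on its law.

Let $\mathcal F$ be a countable class of measurable functions $f:\mathcal X\to\mathbb R^K$, and let $Q_f(x)=\operatorname{softmax}(f(x))$. We measure its complexity through the pairwise comparisons

$$\pi_f(x,y,y',u)=\tanh\frac{f_y(x)-f_{y'}(x)-u}{4},\qquad u\in\mathbb R.$$

**Assumption 1.** *There are $V,A\ge1$ with the following property. For every finitely supported probability measure $\mu$ on $\mathcal X\times[K]^2\times\mathbb R$ and every $\eta\in(0,1]$, the class $\{\pi_f:f\in\mathcal F\}$ contains an $\eta$-cover of itself in $L^1(\mu)$ with at most $(A/\eta)^V$ elements.*

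**Proposition 1.** *Assumption 1 holds in each of the following cases.*

*(a) For all $\eta\in(0,1]$, the class $\mathcal F$ contains an $\eta$-cover of size at most $(A/\eta)^V$ for $d_\infty(f,g)=\sup_{x,y}|f_y(x)-g_y(x)|$.*

*(b) The functions $(x,y,y')\mapsto f_y(x)-f_{y'}(x)$ have pseudo-dimension at most $V$, and $A=60$.*

Case (a) is the entropy hypothesis of (1). Case (b) includes every *linear model* $f_y(x)=\langle\theta,\Phi(x,y)\rangle$, $\theta\in\mathbb Q^V$, with no bound on $\theta$ or $\Phi$.

## 3 METHODOLOGY AND THEORETICAL PERFORMANCE

### 3.1 The ρ-estimator

Let

$$\chi(z)=\frac{\sqrt z-1}{\sqrt z+1}=\tanh\frac{\log z}{4},\qquad z>0.$$

This function is increasing and concave, and $\chi(1/z)=-\chi(z)$. For a data set $\mathcal D=\{(x_i,y_i)\}$ and a countable family $\mathcal G$ of strictly positive conditional laws, put

$$\rho(\mathcal D;G,G')=\sum_i\chi\Big(\frac{G'(y_i\mid x_i)}{G(y_i\mid x_i)}\Big),\qquad\Upsilon(\mathcal D;G)=\sup_{G'\in\mathcal G}\rho(\mathcal D;G,G').$$

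A ρ-estimator over $\mathcal G$ minimizes $\Upsilon(\mathcal D;\cdot)$ to within one. When a rule is needed, we take the first such element in a fixed enumeration.

**Theorem 1.** *Under Assumption 1, for every $\xi>0$, the following holds with probability at least $1-e^{-\xi}$. For every $k\ge0$, every ρ-estimator over $\{Q_f:f\in\mathcal F\}$ computed from a $k$-corruption satisfies*

$$\mathbf h^2(\mathbf Q^\star,Q_{\widehat f_\rho})\le C\Big[\inf_{f\in\mathcal F}\mathbf h^2(\mathbf Q^\star,Q_f)+k+V\log_+\frac{AKn}{V}+\xi\Big].$$

*In case (a) of Proposition 1, the factor $K$ can be omitted.*

Since $K\le1/c_{\mathcal F}$, the case $k=0$ implies (1).

### 3.2 Relabeling, selection and voting

Suppose now that an upper bound $k$ on the number of changed labels is known. Define

$$\Lambda=V+\min\{kV,\sqrt{kV\log K}\},\qquad m=\Big\lfloor\frac{nV}{16\Lambda}\Big\rfloor,\qquad r=\Big\lfloor\frac{kV}{\Lambda}\Big\rfloor.\tag{2}$$

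If $\Lambda>n/16$, the bound below holds for any estimator, so we assume $\Lambda\le n/16$. For $a,b,c,p,q\in\Delta_K^\circ$, let

$$\pi_{p|c}(y,y')=\chi\Big(\frac{p_yc_{y'}}{p_{y'}c_y}\Big),\qquad d_{a,b}^2(p,q)=\sum_{y,y'}a_yb_{y'}\big(\pi_{p|\frac{a+b}2}-\pi_{q|\frac{a+b}2}\big)^2(y,y').$$

The pseudometric $d_{a,b}$ involves only ratios of probabilities. The softmax normalization therefore cancels, as in ranking-based noise contrastive estimation (Ma & Collins, 2018). In the following steps, $T$ ranges over all subsets of $[n]$ of size $2m-1$.

**Step 1: Fit each labeling.** Give the observed covariates in $T$ the labels $\mathbf y\in[K]^T$. For every $S\subseteq T$ of size $m$, compute the ρ-estimator $\widehat f_S^{\mathbf y}$ over $\mathcal F$ from the pairs in $S$. Put

$$\Gamma_T^{\mathbf y}(a,x)=\sup_{b\in\Delta_K^\circ}\operatorname{Avg}_{S\subseteq T}d_{a,b}^2\big(Q_{\widehat f_S^{\mathbf y}}(x),a\big).$$

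Let $G_T^{\mathbf y}(x)\in\Delta_K^\circ$ minimize $\Gamma_T^{\mathbf y}(\cdot,x)$ to within $1/n$.

**Step 2: Select a labeling.** Consider the laws $G_T^{\mathbf y}$ for which $\mathbf y$ differs from the observed labels in at most $r$ positions. Let $\widehat Q_T$ be the ρ-estimator over this finite family, computed from the observations outside $T$.

**Step 3: Take a median.** At each $x$, consider the closed Hellinger balls that are centered at one of the points $\widehat Q_T(x)$ and contain more than half of these points, counted with multiplicity. Let $\widehat Q(x)$ be the center of a smallest such ball, with ties broken in a fixed order.

Step 3 is the metric median used by Hsu & Sabato (2016). Voting over small subsamples is a familiar defense against poisoning (Levine & Feizi, 2021). Step 2 lets us use subsamples too large to be free of corruption. The following is our main result.

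**Theorem 2.** *Under Assumption 1, for every $\xi>0$, the following holds with probability at least $1-e^{-\xi}$, simultaneously for all label $k$-corruptions:*

$$\mathbf h^2(\mathbf Q^\star,\widehat Q)\le C\Big[\inf_{f\in\mathcal F}\mathbf h^2(\mathbf Q^\star,Q_f)+k+\Lambda\log_+\frac{An}{\Lambda}+\xi\Big].\tag{3}$$

*If $\Lambda$ is replaced by $(k+1)V$ in the construction and in (3), the conclusion holds for all $k$-corruptions.*

The two branches of $\Lambda$ have a simple interpretation. Fitting on a fraction $1/s$ of the data costs about $sV$. The adversary controls about $k/s$ labels of such a subsample, and selection costs their description length, about $(k/s)\log K$. These costs balance at $\sqrt{kV\log K}$. Once $s$ exceeds a constant multiple of $k$, most subsamples are clean and the second cost disappears.

For $k=0$, inequality (3) gives the bound in (1) without $c_{\mathcal F}$. Independent contamination at a fixed set of indices is covered by the approximation term, to which each such index contributes at most one. For $k>0$, the term $V\log K$ of Theorem 1 is replaced, up to the logarithmic factor, by at most its geometric mean with $k$. When $k=V$, for instance, it becomes at most $V\sqrt{\log K}$.

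For i.i.d. clean data, let $\mathcal R$ be the misclassification probability and $\mathcal R^\star$ the Bayes risk.

**Corollary 3.** *On the event of Theorem 2, the classifier $\widehat g(x)=\min\arg\max_y\widehat Q(y\mid x)$ satisfies $\mathcal R(\widehat g)-\mathcal R^\star\le\sqrt{8B_n/n}$, where $B_n$ is the right-hand side of (3).*

## 4 IMPLEMENTATION USING TRANSFORMERS

Represent each label $y$ by a fixed token array $z_y$, all of the same size. Score it by $f_{\theta,y}(x)=\mathrm{TF}_\theta([x,z_y])$, where $\mathrm{TF}_\theta$ is one output coordinate of a Transformer with softmax attention and ReLU feedforward blocks. Inputs and weights may be unbounded, and trainable weights range over the rationals. We consider two models.

- Only the final affine map, which has $p$ inputs, is trained. Set $V=p$.
- All $M$ weights are trained, and one score takes at most $N$ arithmetic operations, comparisons and exponentials. Set $V=CM^2N^2$ for a sufficiently large $C$.

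**Corollary 4.** *In either model, suppose that a fraction at most $\varepsilon=k/n$ of the labels is changed adaptively. Then*

$$\mathbb E\,\bar h^2(\mathbf Q^\star,\widehat Q)\le C\Big[\inf_\theta\bar h^2(\mathbf Q^\star,Q_{f_\theta})+\varepsilon+\lambda_n\log_+\frac1{\lambda_n}\Big],\qquad\lambda_n=\frac Vn+\min\Big\{\varepsilon V,\sqrt{\frac{\varepsilon V\log K}n}\Big\}.$$

For the bounded, clipped Transformers of Anonymous (2026), Theorem 1 can be used in place of (1). The manifold rates in their Corollary 4 thus remain valid under arbitrary $k$-corruptions after adding $Ck/n$.

## 5 LOWER BOUNDS

Fix a linear model of dimension $V$. For a possibly randomized estimator, let

$$\mathfrak R_k(\widehat Q)=\sup\mathbb E\,\mathbf h^2(Q_{f_\theta},\widehat Q).$$

The supremum is over $\theta\in\mathbb Q^V$, covariate laws $P_X$, and randomized label $k$-corruptions of a well-specified i.i.d. sample.

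**Theorem 5.** *For all integers $n,V\ge1$, $K\ge2$ and $k\ge0$, there is a linear model of dimension $V$ on a finite covariate space in which every estimator satisfies*

$$\mathfrak R_k(\widehat Q)\ge c\min\Big\{n,\ k+V+\min\Big\{kV,\sqrt{\frac{kV\log K}{\log_+V}}\Big\}\Big\}.$$

If $\log K\ge n\log_+V$, then $\lceil n/V\rceil$ adaptive label changes force a constant normalized risk. The same number of independent contaminations adds only $O(1/V+1/n)$ to the normalized form of (3) with $k=0$.

**Theorem 6.** *Let $V\ge4$, $K\ge3$ and $M=\min\{n,V\log K\}$. There is a linear model of dimension $V$ in which every estimator satisfies, for every integer $1\le k\le M$,*

$$\frac{\mathfrak R_0(\widehat Q)}{k}+\frac{\mathfrak R_k(\widehat Q)}{M}\ge c.$$

An estimator with clean risk $O(V\log n)$ must therefore have risk of order at least $M$ at a budget of order $V\log n$, whenever that budget is at most $M$. If this budget is known, Theorem 2 gives $O(V\sqrt{\log K}\,(\log n)^{3/2})$. Knowledge of $k$ is thus necessary. Likewise, suppose that $\mathfrak R_k\le R+Ck$ for all $k$. Taking $k$ to be a small multiple of $M$ shows that $R\ge cM$ once $M$ exceeds a constant. No choice of estimator can remove $V\log K$ from Theorem 1.

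Three limitations remain. Theorems 2 and 5 differ by a factor of order at most $\log_+(n/\Lambda)\sqrt{\log_+V}$. If covariates can also be changed adaptively, our bounds need not match when $\log K<kV$. Finally, $\widehat Q$ enumerates subsamples and labelings, and we make no claim of computational efficiency.

## A APPENDIX

### A.1 Proofs of the statistical results

Call a random variable $Z$ *light* if $Z\ge0$ and $\mathbb Ee^Z\le2$. We use three elementary facts.

- If $\mathbb Ee^Y\le1$, then $\max\{Y,0\}$ is light.
- An average of light variables is light, whatever their dependence.
- A light variable satisfies $\mathbb P(Z>1+\xi)\le e^{-\xi}$.

Every light variable below is a function of the clean sample alone. The symbol $Z$ may denote different light variables at different occurrences.

Fix $\bar f\in\mathcal F$ such that $\beta:=\mathbf h^2(\mathbf Q^\star,Q_{\bar f})\le\inf_f\mathbf h^2(\mathbf Q^\star,Q_f)+1$. Write $\bar Q=Q_{\bar f}$ and $\mathcal D_I=(W_i)_{i\in I}$.

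Given $I$, say that a function class has *size* $H\ge1$ if, on every sequence of $2|I|$ points, it contains a cover of cardinality at most $e^H$ and radius $3H$ in the unnormalized $\ell_1$ distance. We start with a standard offset symmetrization bound; compare Liang et al. (2015).

**Lemma 1.** *Let $\mathcal H$ be a countable class of $[-2,2]$-valued functions of size $H$, and let $0<\gamma\le1/2$. There is a light function $Z$ of $\mathcal D_I$ such that, for all $\varphi\in\mathcal H$,*

$$\sum_{i\in I}\varphi(W_i)\le\sum_{i\in I}\mathbb E\big[\varphi(W_i)+\gamma\varphi^2(W_i)\big]+9H+\frac8\gamma(H+Z).$$

*Proof.* Let $F$ be the supremum over $\varphi$ of the first sum minus the second, and put $\lambda=\gamma/8$. Take independent copies $W_i'$. By Jensen's inequality,

$$\mathbb Ee^{\lambda F}\le\mathbb E\exp\Big(\lambda\sup_\varphi\sum_i\big[\varphi(W_i)-\varphi(W_i')-\gamma\varphi^2(W_i')\big]\Big).$$

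The right-hand side is unchanged if each pair is swapped according to an independent uniform sign $\sigma_i$. Condition on the pairs. With $a=\varphi(W_i)$ and $b=\varphi(W_i')$, the $i$th summand becomes

$$\sigma_i(a-b)\Big(1+\frac{\gamma(a+b)}2\Big)-\frac\gamma2(a^2+b^2).$$

Its moment generating function at $\lambda$ is at most $\exp\{(4\lambda^2-\lambda\gamma/2)(a^2+b^2)\}=1$. The summand is $3$-Lipschitz in each of $a$ and $b$, so passing to the cover costs at most $9H$. Hence $\mathbb Ee^{\lambda(F-9H)}\le e^H$. Take $Z=\max\{\lambda(F-9H)-H,0\}$. □

**Lemma 2.** *Let $\mathcal G$ be a countable family of strictly positive conditional laws, and fix $\bar G\in\mathcal G$. Let $\widehat G$ be a ρ-estimator over any subfamily containing $\bar G$, computed from any $k$-corruption of $\mathcal D_I$.*

*(a) If $\rho(\mathcal D_I;\bar G,G)\le u-\ell(G)$ for all $G\in\mathcal G$, where $\ell\ge0$, then $\ell(\widehat G)\le2u+4k+1$.*

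*(b) If $\{\chi(G/\bar G):G\in\mathcal G\}$ has size $H$, then*

$$\mathbf h_I^2(\mathbf Q^\star,\widehat G)\le C\big[\mathbf h_I^2(\mathbf Q^\star,\bar G)+k+H+Z\big]$$

*for a light $Z$ that does not depend on $k$, the corruption or the subfamily.*

*Proof.* Let $\widetilde{\mathcal D}$ be the corrupted data. Corruption changes each contrast by at most $2k$, so $\Upsilon(\widetilde{\mathcal D};\bar G)\le u+2k$. By antisymmetry,

$$\ell(\widehat G)\le u+2k+\rho(\widetilde{\mathcal D};\widehat G,\bar G)\le u+2k+\Upsilon(\widetilde{\mathcal D};\bar G)+1.$$

This proves (a). Proposition 3 of Baraud & Birgé (2018) states that, for probability densities $q,q'$ and a probability $R$,

$$\int\chi(q'/q)\,dR\le4h^2(R,q)-\tfrac38h^2(R,q'),\qquad\int\chi^2(q'/q)\,dR\le3\sqrt2\,[h^2(R,q)+h^2(R,q')].$$

Apply it to joint laws with marginal $P_{X_i}$, and use Lemma 1 with $\gamma=1/40$. For all $G\in\mathcal G$, this gives

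$$\rho(\mathcal D_I;\bar G,G)\le5\mathbf h_I^2(\mathbf Q^\star,\bar G)+C(H+Z)-\tfrac14\mathbf h_I^2(\mathbf Q^\star,G).$$

Part (b) now follows from (a). □

**Proof of Theorem 1.** We may assume $V\le n$. We have

$$\frac{\bar Q(y\mid x)}{Q_f(y\mid x)}=\sum_{y'}\bar Q(y\mid x)\,e^{f_{y'}(x)-f_y(x)}.$$

Since $\chi$ is increasing and concave, $|\chi(s+z)-\chi(s+z')|\le|\chi(z)-\chi(z')|$ for $s\ge0$. Changing one summand at a time yields

$$\big|\chi(Q_f/\bar Q)-\chi(Q_g/\bar Q)\big|(x,y)\le\sum_{y'}|\pi_f-\pi_g|\big(x,y',y,-\log\bar Q(y\mid x)\big).$$

Given $2n$ points, apply Assumption 1 to the uniform measure on the resulting $2nK$ arguments, with $\eta=V/(nK)$. The class $\{\chi(Q_f/\bar Q)\}$ then has size $V\log_+(AKn/V)$.

In case (a) of Proposition 1, $|\log Q_f-\log Q_g|\le2d_\infty(f,g)$, so the left-hand side above is at most $d_\infty(f,g)/2$. Taking $\eta=V/n$ gives size $V\log_+(An/V)$. Lemma 2(b) completes the proof in both cases. □

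We turn to Theorem 2. The next lemma relates the pairwise pseudometrics to the Hellinger distance.

**Lemma 3.** *For $a,b,c,p\in\Delta_K^\circ$,*

$$\sum_{y,y'}a_yc_{y'}(\pi_{p|c}-\pi_{a|c})^2(y,y')\le8h^2(p,a).\tag{4}$$

*Moreover, $d_{a,b}=d_{b,a}$, $\ d_{a,b}^2(p,a)\le16h^2(p,a)$, and $h^2(a,b)\le2d_{a,b}^2(a,b)$.*

*Proof.* Fix $y,y'$. Put $u=\sqrt{p_yc_{y'}}$, $v=\sqrt{p_{y'}c_y}$ and $z=\pi_{p|c}(y,y')=(u-v)/(u+v)$. Define $u_0,v_0,z_0$ with $a$ in place of $p$. Since $(z-1)u+(z+1)v=0$,

$$(z-z_0)(u_0+v_0)=(z-1)(u_0-u)+(z+1)(v_0-v).$$

By Cauchy–Schwarz, $(z-z_0)^2(u_0^2+v_0^2)\le4[(u-u_0)^2+(v-v_0)^2]$. Sum over $y,y'$. Because $(z-z_0)^2$ is symmetric in $(y,y')$, the left-hand side sums to twice that of (4), and the right-hand side sums to $16h^2(p,a)$. This proves (4). The same symmetry gives $d_{a,b}=d_{b,a}$.

Now let $c=(a+b)/2$. The bound on $d_{a,b}^2(p,a)$ follows from (4) and $b\le2c$. Write $s=a_y/(a_y+b_y)$ and $s'=a_{y'}/(a_{y'}+b_{y'})$. Then

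$$(\pi_{a|c}-\pi_{b|c})(y,y')=(s-s')\Big[\frac1{(\sqrt s+\sqrt{s'})^2}+\frac1{(\sqrt{1-s}+\sqrt{1-s'})^2}\Big].$$

The two denominators sum to at most $4$, so the bracket is at least $1$. Put $t_y=(a_y-b_y)/(a_y+b_y)$ and $\nu=\sum_yc_yt_y^2\ge h^2(a,b)$. We have $\sum_ya_yt_y=\nu=-\sum_yb_yt_y$. Therefore

$$d_{a,b}^2(a,b)\ge\frac14\sum_{y,y'}a_yb_{y'}(t_y-t_{y'})^2=\frac{\nu+\nu^2}2\ge\frac{h^2(a,b)}2.\qquad□$$

Multiplying each coordinate of $a$ by a factor in $[e^{-\delta},e^\delta]$ changes each comparison in $d_{a,b}^2(p,a)$ by at most $\delta$, and each weight by a factor in the same interval. Thus $d_{a,b}^2(p,a)$ is continuous in $a$, uniformly in $b$ and $p$. It is also continuous in $b$. Both optimizations in Step 1 can therefore be restricted to rational vectors. Taking the first near-minimizer in a fixed enumeration makes $G_T^{\mathbf y}$ measurable.

From now on, $\widehat f_S$, $\Gamma_T$ and $G_T$ denote the objects of Step 1 computed from the *clean* data. Set

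$$\eta=\Lambda/n,\qquad D=V\log(An/\Lambda).$$

Then $D\ge1$ and $2m\eta\le D$, and Assumption 1 provides $\eta$-covers with at most $e^D$ elements. Also put

$$\delta_j=h^2\big(Q_j^\star(X_j),\bar Q(X_j)\big),\qquad E_S=\sum_{j\in S}h^2\big(Q_{\widehat f_S}(X_j),\bar Q(X_j)\big).$$

We first bound the error of a ρ-estimator at its own training covariates.

**Proposition 2.** *If $|S|=m$, then $E_S\le C\big(\sum_{j\in S}\delta_j+D+Z_S\big)$ for a light function $Z_S$ of $\mathcal D_S$.*

*Proof.* Fix $x$ and $f$. Write $a=\bar Q(x)$, $p=Q_f(x)$ and $\omega=\min\{h^2(p,a),1/8\}$. Define

$$\kappa(y)=\sum_{y'}a_{y'}\pi_{p|a}(y,y'),\qquad\varphi_f(x,y)=\kappa(y)+\kappa(y)^2/16.$$

*A pointwise bound.* Let $w_y=\sqrt{p_y/a_y}$ and $\alpha=\sum_ya_yw_y=1-h^2(p,a)$. Fix $y$ and write $w=w_y$. The map $z\mapsto(w-z)/(w+z)$ is convex, so $\kappa(y)\ge\kappa_0:=(w-\alpha)/(w+\alpha)$. Since $\alpha(w+1)\le w+\alpha$,

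$$\kappa_0-\chi(p_y/a_y)=\frac{2w(1-\alpha)}{(w+\alpha)(w+1)}\ge\frac{2w\alpha(1-\alpha)}{(w+\alpha)^2}\ge\frac\omega2(1-\kappa_0^2).$$

The map $z\mapsto z-\frac\omega2(1-z^2)$ is increasing on $[-1,1]$. Hence

$$\chi(p_y/a_y)\le\kappa(y)-\frac\omega2\big(1-\kappa(y)^2\big)\le\varphi_f(x,y)-\frac\omega2.\tag{5}$$

*Moments.* Let $Y,Y'$ be independent with law $a$. Antisymmetry of $\pi_{p|a}$ gives $\mathbb E_a\kappa=0$ and

$$0\le\mathbb E\big[\pi_{p|a}(Y,Y')-\kappa(Y)+\kappa(Y')\big]^2=\mathbb E\pi_{p|a}^2-2\mathbb E_a\kappa^2.$$

By (4) with $c=a$, and since $|\pi_{p|a}|\le1$, we have $\mathbb E\pi_{p|a}^2\le8\omega$. So $\mathbb E_a\kappa^2\le4\omega$. As $|\varphi_f|\le\frac{17}{16}|\kappa|$, it follows that $\mathbb E_a\varphi_f\le\omega/4$ and $\mathbb E_a\varphi_f^2\le5\omega$.

Let $q\in\Delta_K$ and $\delta=h^2(q,a)$. Coordinatewise,

$$q=a+(\sqrt q-\sqrt a)^2+2\sqrt a(\sqrt q-\sqrt a)\le2a+2(\sqrt q-\sqrt a)^2.$$

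The identity with Cauchy–Schwarz, and then the inequality, give

$$\mathbb E_q\varphi_f\le\frac\omega4+\frac{17}8\delta+2\sqrt{10\omega\delta}\le\frac{3\omega}8+83\delta,\qquad\mathbb E_q\varphi_f^2\le10\omega+5\delta.\tag{6}$$

*Uniformity in $f$.* The value $\kappa(y)$ is the average of $\pi_f(x,y,y',\log(a_y/a_{y'}))$ over $y'\sim a$, and $a$ does not depend on $f$. Given $2m$ points $(x,y)$, apply Assumption 1 to the mixture of these $2m$ measures. Since $z\mapsto z+z^2/16$ is $9/8$-Lipschitz on $[-1,1]$, the class $\{\varphi_f\}$ has size $D$.

Apply Lemma 1 conditionally on $(X_j)_{j\in S}$, with $\gamma=1/160$. By (5), (6) and $\omega\ge h^2(p,a)/8$, every $f\in\mathcal F$ satisfies

$$\rho(\mathcal D_S;\bar Q,Q_f)\le84\sum_{j\in S}\delta_j+C(D+Z_S)-\frac1{128}\sum_{j\in S}h^2\big(Q_f(X_j),\bar Q(X_j)\big).$$

Lemma 2(a) with $k=0$ concludes the proof. □

The next lemma is deterministic. It is a Hellinger counterpart of the leave-one-out analysis of bagging in Montasser (2026).

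**Lemma 4.** *For every $U\subseteq[n]$ of size $2m$,*

$$\sum_{j\in U}h^2\big(G_{U\setminus\{j\}}(X_j),\bar Q(X_j)\big)\le C\big(\operatorname{Avg}_{S\subseteq U}E_S+D\big),$$

*where $S$ ranges over sets of size $m$.*

*Proof.* By Lemma 3, $h^2(a,b)\le4[d_{a,b}^2(p,a)+d_{b,a}^2(p,b)]$ for every $p$. Averaging over $p=Q_{\widehat f_S}(x)$, $S\subseteq T$, gives $h^2(a,b)\le4[\Gamma_T(a,x)+\Gamma_T(b,x)]$. Thus

$$h^2(G_T(x),a)\le8\Gamma_T(a,x)+4/n.\tag{7}$$

Let $a_j=\bar Q(X_j)$, choose arbitrary $b_j\in\Delta_K^\circ$ for $j\in U$, and put

$$\lambda_j(f)=\tfrac14d_{a_j,b_j}^2\big(Q_f(X_j),a_j\big)\in[0,1].$$

Let $\mu$ be the law of $(X_j,y,y',\log(c_{j,y}/c_{j,y'}))$, where $j$ is uniform on $U$, $(y,y')\sim a_j\otimes b_j$ and $c_j=(a_j+b_j)/2$. Then $\sum_{j\in U}|\lambda_j(f)-\lambda_j(g)|\le2m\|\pi_f-\pi_g\|_{L^1(\mu)}$. So the vectors $(\lambda_j(f))_{j\in U}$ have an $\ell_1$-cover of radius $D$ with at most $e^D$ elements.

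For a fixed $g$, Maclaurin's inequality and the bound $e^{-z}\le1-z/2$ on $[0,1]$ give

$$\operatorname{Avg}_{S\subseteq U}\prod_{j\in S}e^{-\lambda_j(g)}\le\Big(\frac1{2m}\sum_{j\in U}e^{-\lambda_j(g)}\Big)^m\le\exp\Big(-\frac14\sum_{j\in U}\lambda_j(g)\Big).$$

Summing over the cover, applying Jensen's inequality and adding the covering radius, we obtain

$$\operatorname{Avg}_{S\subseteq U}\sup_{f\in\mathcal F}\Big[\frac14\sum_{j\in U}\lambda_j(f)-\sum_{j\in S}\lambda_j(f)\Big]\le2D.$$

Lemma 3 gives $\sum_{j\in S}\lambda_j(\widehat f_S)\le4E_S$. Exactly half of the sets $S\subseteq U$ avoid a given $j$. Consequently,

$$\sum_{j\in U}\operatorname{Avg}_{S\subseteq U\setminus\{j\}}4\lambda_j(\widehat f_S)\le8\operatorname{Avg}_{S\subseteq U}\sum_{j\in U}\lambda_j(\widehat f_S)\le128\operatorname{Avg}_{S\subseteq U}E_S+64D.$$

The supremum of the left-hand side over $(b_j)$ is $\sum_j\Gamma_{U\setminus\{j\}}(a_j,X_j)$. Now apply (7). □

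**Proof of Theorem 2.** Write $\Lambda^*=\Lambda\log(An/\Lambda)\ge1$ and $L_T(G)=\mathbf h^2_{[n]\setminus T}(G,\bar Q)$.

*Step 1: The clean fits are accurate on average.* Let $\ell=\lfloor n/m\rfloor$. By (2) and $V\le\Lambda\le n/16$, we have $1\le m\le n/16$ and $\ell\le32\Lambda/V$. In particular, $\ell D\le32\Lambda^*$.

Following Hoeffding (1963), write $\ell\operatorname{Avg}_{S\subseteq[n]}Z_S$ as an average of sums over $\ell$ disjoint sets. The terms of each sum are independent, so the exponential moment of the average is at most $2^\ell$. Hence $\ell\operatorname{Avg}_SZ_S\le\ell+Z$. Also $\mathbb Ee^{\delta_j}\le e^{2\mathbb E\delta_j}$, so $\sum_j\delta_j\le2\beta+Z$. Since $\ell\operatorname{Avg}_S\sum_{j\in S}\delta_j\le\sum_j\delta_j$, Proposition 2 gives

$$\ell\operatorname{Avg}_{S\subseteq[n]}E_S\le C(\beta+\Lambda^*+Z).$$

The pairs $(T,j)$ with $j\notin T$ correspond to the pairs $(U,j)$ with $j\in U$ through $U=T\cup\{j\}$. Averaging Lemma 4 over $U$ therefore yields

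$$\operatorname{Avg}_T\sum_{j\notin T}h^2\big(G_T(X_j),\bar Q(X_j)\big)\le\frac{Cn}{2m}\big(\operatorname{Avg}_SE_S+D\big)\le C(\beta+\Lambda^*+Z).$$

Given $\mathcal D_T$, the terms of the inner sum are independent and lie in $[0,1]$, and their means add up to $L_T(G_T)$. The inequality $e^{-z}\le1-z/2$ shows that $L_T(G_T)/2$ exceeds that sum by at most a light variable. Averaging over $T$ gives

$$\operatorname{Avg}_TL_T(G_T)\le C(\beta+\Lambda^*+Z).\tag{8}$$

*Step 2: Selection succeeds on most subsamples.* Let $\mathcal C_T$ be the family of laws $G_T^{\mathbf y}$ computed from the clean covariates, with $\mathbf y$ within Hamming distance $2r$ of the clean labels. This family depends only on $\mathcal D_T$.

If $\Lambda=(k+1)V$, then $r=0$. Otherwise $\Lambda^2\ge kV\log K$. In both cases $r\log K\le\Lambda$, and so $2r\le3\Lambda\le n$. It follows that

$$|\mathcal C_T|\le K^{2r}\sum_{i\le3\Lambda}\binom ni\le e^{2\Lambda}\Big(\frac{en}{3\Lambda}\Big)^{3\Lambda}\le e^{5\Lambda^*}.$$

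Fix any label $k$-corruption. Call $T$ *good* if it contains at most $r$ changed positions. The average number of changed positions in $T$ is at most $2mk/n\le kV/(8\Lambda)<(r+1)/8$. By Markov's inequality, at least $7/8$ of the sets are good.

For good $T$, the family searched by the estimator contains $G_T$ and is contained in $\mathcal C_T$. Apply Lemma 2(b) conditionally on $\mathcal D_T$, with $\mathcal G=\mathcal C_T$, $\bar G=G_T$ and $I=[n]\setminus T$. Together with the triangle inequality, it gives

$$L_T(\widehat Q_T)\le C\big[\beta+L_T(G_T)+k+\Lambda^*+Z_T'\big].$$

The light variable $Z_T'$ is defined for every $T$ and does not depend on the corruption. All terms on the right are nonnegative, so (8) implies

$$\operatorname{Avg}_T\mathbf 1\{T\text{ good}\}L_T(\widehat Q_T)\le C(\beta+k+\Lambda^*+Z).\tag{9}$$

If $\Lambda=(k+1)V$, a good set contains no changed position and $\widehat Q_T=G_T$. In this case (9) also holds when covariates are changed.

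*Step 3: The median is accurate at every index.* Fix $j\in[n]$, and let $\mathcal T_j$ consist of the good sets that avoid $j$. Since $|T|\le n/8$, it contains at least $3/4$ of all sets. Put

$$u_j(x)=\operatorname{Avg}_T\mathbf 1\{T\in\mathcal T_j\}\,h^2\big(\widehat Q_T(x),\bar Q(x)\big).$$

By Markov's inequality, at least $5/8$ of all the points $\widehat Q_T(x)$ lie within distance $R=\sqrt{8u_j(x)}$ of $\bar Q(x)$. A ball of radius $2R$ around any of these points contains all of them. The selected ball thus has radius at most $2R$, and it contains one of these points. Hence $h^2(\widehat Q(x),\bar Q(x))\le9R^2=72u_j(x)$.

Integrate against $P_{X_j}$, sum over $j$ and use (9) to get

$$\mathbf h^2(\widehat Q,\bar Q)\le C(\beta+k+\Lambda^*+Z).$$

The variable $Z$ does not depend on the corruption. The triangle inequality and the tail bound for $Z$ prove (3). □

**Proof of Corollary 3.** We use the argument of Anonymous (2026, Corollary 2). At each $x$, the conditional excess error of a plug-in rule is at most $\|Q^\star(x)-\widehat Q(x)\|_1\le2\sqrt2\,h(Q^\star(x),\widehat Q(x))$. Integrate and apply Cauchy–Schwarz. □

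**Proof of Proposition 1.** Case (a) follows from $|\pi_f-\pi_g|\le d_\infty(f,g)/2$.

In case (b), a threshold on $\pi_f$ is a threshold on $f_y(x)-f_{y'}(x)$. So $\{\pi_f\}$ has pseudo-dimension at most $d=\lfloor V\rfloor$. By Haussler (1995, Corollary 3), a $[0,1]$-valued class of pseudo-dimension at most $d$ has $\eta$-packing number at most $e(d+1)(2e/\eta)^d$ in $L^1(\mu)$. A maximal packing is a cover. After rescaling to $[-1,1]$, its cardinality is at most $e(d+1)(4e/\eta)^d\le(60/\eta)^V$. □

**Proof of Corollary 4.** In the first model, the logit differences lie in a vector space of dimension at most $p$.

For the second, we use Theorem 8.14 of Anthony & Bartlett (1999). It states that a binary function class with $M$ real parameters, computed in $t$ arithmetic operations, comparisons and exponentials, has VC dimension at most $t^2M(M+19\log_2(9M))$. The test $f_{\theta,y}(x)-f_{\theta,y'}(x)>u$ takes $t\le2N+3$ operations.

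Proposition 1(b) thus applies to both models. Integrate (3) over $\xi$, divide by $n$, and note that $\lambda_n=\Lambda/n$. □

### A.2 Proofs of the lower bounds

The constructions use labels that name subsets of the covariate space. This device comes from the Cantor classes of Daniely et al. (2011) and Daniely & Shalev-Shwartz (2014). Here a false label names a set containing covariates that the sample has missed.

We take $\mathcal X=\Omega\cup\{x_0\}$ with $\Omega$ finite and $\Phi(x_0,\cdot)=0$. Feature vectors are padded with zeros to dimension $V$. A labeling $g$ of a subset of $\Omega$ is *realizable* if some $f_\theta$ has $g(x)$ as its unique maximizing label at every point $x$ of that subset. We repeatedly use the following consequence of the triangle inequality:

$$h^2(p,e_y)+h^2(p,e_{y'})\ge\tfrac12\qquad(y\ne y').\tag{10}$$

**Lemma 5.** *Partition $\Omega$ into $J$ blocks. In each block, assign to every label $y$ a subset $B(y)$ of that block, with $B(1)=\emptyset$. For $v\ge2$, there is a linear model of dimension $2Jv$ with the following property. Declare at most $v-1$ labels other than $1$ to be active in each block. On the points covered by at most one active label, define $g(x)$ as that label if there is one, and as $1$ otherwise. Then $g$ is realizable.*

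*Proof.* Give each block $2v$ coordinates, which vanish outside it: $\mathbf 1\{y=1\}$ and $y^i\mathbf 1\{x\in B(y)\}$ for $0\le i\le2v-2$. An integer parameter then produces the logit

$$\mathbf 1\{y=1\}+2\cdot\mathbf 1\{x\in B(y)\}\Big(1-\prod_{y'\text{ active}}(y-y')^2\Big).$$

It equals $2$ for an active label covering $x$, equals $1$ for label $1$, and is nonpositive otherwise. □

A *scenario* is a random quadruple $(\mathcal U,g,\mathcal S,\widetilde g)$ on a finite probability space such that:

- $\mathcal U\subseteq\Omega$, and $g$ is a realizable labeling of $\mathcal U$;
- given $(\mathcal U,g)$, the set $\mathcal S$ is uniform among the subsets of $\mathcal U$;
- $\widetilde g$ is a labeling of $\mathcal S$.

These represent the support, the true labels, the sampled points and the displayed labels.

From $(\mathcal S,\widetilde g)$ and fresh randomness, form a list as follows. Each $x\in\mathcal S$ appears with label $\widetilde g(x)$, and its multiplicity is $\mathrm{Poisson}(\log2)$ conditioned to be positive. The point $x_0$ appears $\mathrm{Poisson}(32n)$ times with independent uniform labels. The multiplicities are independent, and the order is uniformly random. Let $\widehat Q^\circ$ be the given estimator applied to the first $n$ entries, or the uniform law if the list is shorter.

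**Lemma 6.** *For each $x\in\Omega$, let $\mathcal E_x\subseteq\{x\in\mathcal U\}$ be an event of positive probability in the scenario. Suppose that*

$$\mathbb E\big[|\mathcal U|\,\big|\,\mathcal E_x\big]\le3n,\qquad\mathbb E\big[|\{z\in\mathcal S:\widetilde g(z)\ne g(z)\}|\,\big|\,\mathcal E_x\big]\le k/64.$$

*With $\ell_x=\mathbb E[h^2(\widehat Q^\circ(x),e_{g(x)})\mid\mathcal E_x]$, we have*

$$\mathfrak R_k(\widehat Q)\ge\frac1{200}\sum_{x\in\Omega}\mathbb P(\mathcal E_x)\Big(\ell_x-\frac1{10}\Big).$$

*Proof.* Given $(\mathcal U,g)$, let $P_X$ be proportional to the measure with mass $32n$ at $x_0$ and mass $\log2$ at each point of $\mathcal U$. Multiplying a parameter that realizes $g$ by a large integer makes $Q_{f_\theta}(x)$ tend to $e_{g(x)}$ on $\mathcal U$. The sample space is finite and the loss is bounded and continuous, so we may work with this limiting law.

A $\mathrm{Poisson}(\log2)$ variable is positive with probability $1/2$. Given $(\mathcal U,g)$, the multiplicities are therefore independent Poisson variables with the masses above as means. Replace $\widetilde g$ by $g$ in the list and extend it by independent draws from the true law. Given $(\mathcal U,g)$, its first $n$ entries then form a clean i.i.d. sample.

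Let $\mathcal A$ be the event that the original list has at least $n$ entries, at most $k$ of its entries have $\widetilde g\ne g$, and $|\mathcal U|\le96n$. An adversary who knows $(\mathcal U,g)$ and the clean sample can draw all remaining variables from their conditional law. On $\mathcal A$ it writes the labels $\widetilde g$, and otherwise it changes nothing. On $\mathcal A$, the estimator thus returns $\widehat Q^\circ$, and each point of $\mathcal U$ has mass at least $1/(200n)$.

By Chebyshev's inequality, $x_0$ appears fewer than $n$ times with probability at most $1/30$. Each point of $\mathcal S$ has mean multiplicity $2\log2\le2$. By Markov's inequality, each of the other two requirements fails with probability at most $1/32$ given $\mathcal E_x$. So $\mathbb P(\mathcal A^c\mid\mathcal E_x)\le1/10$. Bounding the worst-case risk below by its average gives

$$\mathfrak R_k(\widehat Q)\ge\frac1{200}\sum_x\mathbb E\big[\mathbf 1_{\mathcal A\cap\mathcal E_x}h^2(\widehat Q^\circ(x),e_{g(x)})\big].$$

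The claim follows because $h^2\le1$. □

The main construction displays $v$ labels in each block. One of them is false, and the data carry no information about which one.

**Proposition 3.** *Let $J,\lambda\ge1$ and $v\ge2$ be integers with*

$$2Jv\le V,\qquad64J\lambda\le k,\qquad11\lambda v\log v\le\log K,\qquad J\lambda v\le n.$$

*In some linear model of dimension $V$, every estimator satisfies $\mathfrak R_k(\widehat Q)\ge J\lambda v/4000$.*

*Proof.* *The model.* Let $w=1+v+\binom v2\le v^2$ be the number of subsets of $[v]$ with at most two elements. Take $J$ blocks of $\lambda w$ points each. In each block, give a distinct label other than $1$ to every pair $(l,B)$, where $l\in[v]$ and $B$ is a subset of the block with $|B|\le8\lambda v$. This label is assigned the set $B$, and unused labels are assigned $\emptyset$. There are enough labels, because

$$1+v\sum_{i\le8\lambda v}\binom{\lambda w}i\le1+v^{8\lambda v+1}(1+1/v)^{\lambda w}\le1+v^{8\lambda v+1}e^{\lambda v}\le v^{11\lambda v}\le K.$$

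Use the model of Lemma 5.

*The scenario.* Carry out the following construction independently in each block. For every point $x$, independently choose $\tau(x)\subseteq[v]$ uniformly among the $w$ sets with at most two elements. Put $B_l=\{x:l\in\tau(x)\}$. Let $y_l$ be the label of $(l,B_l)$ if $|B_l|\le8\lambda v$, and let $y_l=1$ otherwise. Choose $j\in[v]$ uniformly and independently of $\tau$. Within the block, define

$$\mathcal U=\{x:|\tau(x)\setminus\{j\}|\le1\},\qquad g(x)=\begin{cases}y_l,&\tau(x)\setminus\{j\}=\{l\},\\1,&\tau(x)\setminus\{j\}=\emptyset,\end{cases}$$

$$\mathcal S=\{x:|\tau(x)|=1\},\qquad\widetilde g(x)=y_l\quad\text{if }\tau(x)=\{l\}.$$

The labeling $g$ is realizable: activate the labels $y_l\ne1$ with $l\ne j$.

The pair $(\mathcal U,g)$ is determined by $j$ and the sets $\tau(x)\setminus\{j\}$. Given these, each $x\in\mathcal U$ independently has two equally likely values of $\tau(x)$. They are either $\{l\}$ and $\{j,l\}$, or $\{j\}$ and $\emptyset$. Exactly one of the two is a singleton. Hence $\mathcal S$ is a uniform subset of $\mathcal U$, as required.

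*The loss.* Let $\mathcal E_x=\{|\tau(x)|=2,\ j\in\tau(x)\}$, which has probability $(v-1)/w$. Given $\mathcal E_x$, every other point belongs to $\mathcal U$ with probability $2v/w$. So $\mathbb E[|\mathcal U|\mid\mathcal E_x]\le1+2J\lambda v\le3n$. The labelings $g$ and $\widetilde g$ can differ only at points with $\tau(z)=\{j\}$. Their conditional mean number is at most $J\lambda\le k/64$. Lemma 6 therefore applies.

The display $(\mathcal S,\widetilde g)$ is a function of $\tau$ alone, so $j$ is independent of $(\tau,\widehat Q^\circ)$. Condition on $(\tau,\widehat Q^\circ)$ and $\mathcal E_x$, and write $\tau(x)=\{l,l'\}$ with $l<l'$. Then $j$ is uniform on $\{l,l'\}$, and $g(x)$ is equally likely to be $y_{l'}$ or $y_l$. If these labels differ, the conditional mean loss is at least $1/4$ by (10).

They differ whenever $|B_l|\le8\lambda v$. Given $\tau(x)$ and $\mathcal E_x$, the variable $|B_l|-1$ has mean at most $\lambda v$. By Markov's inequality, $|B_l|\le8\lambda v$ with conditional probability at least $7/8$. Thus $\ell_x\ge7/32>1/5$, and Lemma 6 gives

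$$\mathfrak R_k(\widehat Q)\ge\frac{J\lambda(v-1)}{2000}\ge\frac{J\lambda v}{4000}.\qquad□$$

**Proof of Theorem 5.** We first prove the standard bound $c\min\{n,k+V\}$. Let $|\Omega|=\min\{V,n\}$. Give each point its own feature coordinate, equal to $\mathbf 1\{y=1\}-\mathbf 1\{y=2\}$ at that point and zero elsewhere. Every $g\in\{1,2\}^\Omega$ is then realizable.

Take $\mathcal U=\Omega$, $g$ uniform, $\widetilde g=g|_{\mathcal S}$ and $\mathcal E_x=\{x\notin\mathcal S\}$. By (10), $\ell_x\ge1/4$, so Lemma 6 gives $\mathfrak R_k\ge c\min\{V,n\}$.

In the same model, put mass $\min\{k,n\}/(2n)$ on one point of $\Omega$ and the rest on $x_0$. Let the limiting label of that point be $1$ or $2$. With probability at least $1/2$, the point is drawn at most $k$ times, and the adversary then sets all its labels to $1$. On this event, the data have the same law in both cases. By (10), $\mathfrak R_k\ge\min\{k,n\}/16$.

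For the remaining term, assume $k\ge1$ and put

$$k'=\frac k{64},\qquad V'=\frac V2,\qquad L=\frac{\log K}{11\log_+V},\qquad M=\min\{n,\,k'V',\,\sqrt{k'V'L}\}.$$

If $M\le k+V$, the first model proves the theorem. Otherwise set

$$v=\lfloor M/k'\rfloor\ge2,\qquad\lambda=\lfloor M/V'\rfloor\ge1,\qquad J=\lfloor k'V'/M\rfloor\ge1.$$

Then $Jv\le V'$, $J\lambda\le k'$, $\lambda v\le L$ and $M/8\le J\lambda v\le M\le n$. Since $v\le V$, Proposition 3 applies and gives $\mathfrak R_k\ge cM$. As $M>k+V$, this proves the theorem in the second case. □

**Proof of Theorem 6.** Let $\Omega$ have

$$N=\min\{\lfloor M\rfloor,\ \lfloor V/4\rfloor\lfloor\log_2(K-1)\rfloor\}\ge cM$$

points, divided into at most $V/4$ blocks of size at most $\log_2(K-1)$. In each block, give every subset its own label other than $1$. Use the model of Lemma 5 with $v=2$. It does not depend on $k$.

Put $\gamma=k/(64M)\le1$. Independently give each point a type in $\{1,\dots,5\}$, with probabilities proportional to $(1,\gamma,\gamma,1,1)$. Let $B$ consist of the points of types 1, 2 and 3. For $x\in B$, let $g_B(x)$ be the label of the intersection of $B$ with the block of $x$. For $x\notin B$, let $g_B(x)=1$. Let $\mathcal S$ consist of types 3 and 4, and let $\widetilde g=g_B|_{\mathcal S}$. We complete this display to two scenarios.

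*Clean scenario.* Let $\mathcal U$ consist of types 2 to 5, let $g=g_B|_{\mathcal U}$, and let $\mathcal E_x$ be the event that $x$ has type 2. Types 2 and 3 are equally likely, as are types 4 and 5. So $\mathcal S$ is a uniform subset of $\mathcal U$ given $(\mathcal U,B)$. No label is changed, and Lemma 6 applies with budget zero.

*Corrupted scenario.* Let $\mathcal U$ consist of types 1 to 4, let $g\equiv1$, and let $\mathcal E_x$ be the event that $x$ has type 1. Types 3 and 4 carry half of the weight of types 1 to 4, so $\mathcal S$ is again a uniform subset of $\mathcal U$. Only points of type 3 are relabeled, and their conditional mean number is at most $\gamma N\le k/64$. Lemma 6 applies with budget $k$.

The conditional law of $(B,\mathcal S,\widehat Q^\circ)$ is the same whether $x$ has type 1 or type 2. The true labels of $x$ in the two scenarios differ. By (10), the two values of $\ell_x$ add up to at least $1/2$. Adding the two bounds from Lemma 6, after dividing the first by $\gamma$, gives

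$$\frac{\mathfrak R_0(\widehat Q)}\gamma+\mathfrak R_k(\widehat Q)\ge\frac N{200(3+2\gamma)}\Big(\frac12-\frac15\Big)\ge cM.$$

Divide by $M$ and substitute $\gamma=k/(64M)$. □
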